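# The Round Complexity of Dependent Deviations

Claude

*Autonomous unpublished manuscript*

## Abstract

A deviation may choose its action in one information state by reading what the agent would have done in others. We determine what such dependencies cost a learner in a repeated, finite partially observable history process (POHP) with perfect recall, full feedback, and returns in $[0,1]$. Fix an accuracy $\epsilon\in(0,1)$ with $1/\epsilon$ not an integer, and let $D=\lfloor 1/\epsilon\rfloor$. Suppose there are $N$ information states and each reads a known set of states lying on $k$ trajectories. The worst-case number of rounds needed for average regret $\epsilon$ from every information state is then $Nk^{D-1}$, up to polylogarithmic factors, whether or not circular dependencies are allowed. An efficient algorithm that computes no fixed points attains this bound.

When deviations choose what to read adaptively, the horizon becomes decisive. With one decision per round, $N^{1+o(1)}$ rounds suffice against polylogarithmically many reads. With a logarithmic horizon, polylogarithmically many reads can force $N^{D-\alpha}$ rounds for any fixed $\alpha>0$, nearly the cost of all swap deviations.

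## 1 Introduction

We study how dependencies between information states slow down hindsight rational learning. Morrill, Greenwald, and Bowling (2021) introduce the POHP and use it to extend extensive-form regret minimization (EFR) (Morrill et al. 2021b) to arbitrary deviation sets. The goal is observable sequential rationality (Morrill et al. 2021a), which asks for low regret from every information state. They remark that circular dependencies between immediate strategies stand in the way of an efficient implementation for swap deviations. This raises a general question: which features of a pattern of dependencies make it expensive?

Earlier work treats particular patterns. Behavioral deviations read along the current trajectory, and the cost of competing with them through EFR is exponential in the horizon (see Zhang and Sandholm 2024). Swap deviations read everything. Dagan et al. (2024) and Peng and Rubinstein (2024) reach swap regret $\epsilon$ from the initial state in $N^{\tilde O(1/\epsilon)}$ rounds. Daskalakis et al. (2024) prove a lower bound of $\exp(\Omega(\min\{N^{1/14},\epsilon^{-1/6}\}))$ rounds, which stops growing with $N$ once $\epsilon$ is fixed. For deviations that make $k$ adaptive reads, Zhang et al. (2024) need $N^{O(k)}/\epsilon^2$ rounds.

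We answer the question at fixed accuracy, under perfect recall and full feedback. Let $1/(D+1)<\epsilon<1/D$. For any known pattern of dependencies, our algorithm needs about as many rounds as an associated graph has walks with $D$ vertices (Theorem 1). For every graph, this count is also a lower bound once each vertex is expanded into logarithmically many information states (Theorem 2). Together these results give the $Nk^{D-1}$ law (Corollary 1). Its endpoints are $\tilde\Theta(N)$ rounds for behavioral deviations, with no restriction on the horizon, and $\tilde\Theta(N^{D})$ rounds for swap deviations. The upper bound permits cycles and the lower bound needs none.

We then let deviations read adaptively. This can raise the cost of polylogarithmically many reads from $\tilde O(N)$ to nearly $N^D$ (Corollary 2). If the agent makes only one decision per round, as in a Bayesian game, it can conceal its own learning from the deviation and keep the cost at $N^{1+o(1)}$ (Theorem 3).

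Two borrowed ideas are central. Mixing layers of slowly changing learners so that their regrets telescope is due to Dagan et al. (2024) and Peng and Rubinstein (2024). Their layers change on a global schedule, whereas ours keep a separate clock in each part of the POHP. Random codewords that the agent cannot anticipate, decoded by taking the latest match, come from Daskalakis et al. (2024).

## 2 Deviations in a POHP

### 2.1 The Repeated POHP

In a POHP, an *agent* alternates with a *daimon* that stands for chance and all other players. With perfect recall, the agent's information states in a finite POHP form a tree with at most $N\ge2$ nodes, ordered by $\preceq$. The edges leaving an *active* state are actions, and those leaving a *passive* state are observations. We treat termination as observed, so each trajectory ends at a leaf $z$ with a known return $g(z)\in[0,1]$. The *horizon* is the largest number of active states on a root-to-leaf path.

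A daimon strategy matters only through the probability $w(s)$ that the daimon plays its part in reaching each state $s$. This weight is $1$ at the root, is copied across action edges, and is divided among observation edges. Let $u(z)=w(z)g(z)$.

A *pure strategy* $x$ assigns an action to every active state. A *mixed strategy* $\pi$ is a distribution over pure strategies, and it is *behavioral* if the actions at different states are independent. Write $\pi[s\to s']$ for the probability that $\pi$ takes all the actions on the path from $s$ to $s'$. The *counterfactual value* of $s$ is
$$V_s(\pi)=\sum_{z\succeq s}\pi[s\to z]\,u(z)\in[0,w(s)].$$

On round $t$, the agent and the daimon choose strategies simultaneously, with knowledge of earlier rounds. The agent then observes $u^t$, which we call *full feedback*. A superscript $t$ always refers to round $t$.

A *deviation* $\phi$ maps pure strategies to pure strategies. Its *full regret* from $s$ is
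$$\rho_s(\phi,\pi)=\mathbb E_{x\sim\pi}\Big[(\phi x)[\mathrm{root}\to s]\,\big(V_s(\phi x)-V_s(x)\big)\Big].$$
This is the benefit measured in Definition 1 of Morrill, Greenwald, and Bowling (2021), where both terms play to $s$ according to $\phi$. Rewards earned before $s$ cancel. At the root, it is the usual regret for $\phi$.

**Definition 1.** For a deviation set $\Phi$, let
$$\mathrm{Reg}_T(\Phi)=\max_s\max_{\phi\in\Phi}\sum_{t=1}^T\rho^t_s(\phi,\pi^t).$$
The *round complexity* $T_\epsilon(\Phi)$ is the least $T'$ for which some agent ensures $\mathbb E[\mathrm{Reg}_T(\Phi)]\le\epsilon T$ for all $T\ge T'$ against every daimon.

Throughout, $\epsilon$ is fixed, and $\tilde O$, $\tilde\Omega$, and $\tilde\Theta$ hide powers of $\log N$ that may depend on $\epsilon$.

### 2.2 Dependencies

**Definition 2.** A *dependency structure* $\Gamma$ assigns each active state $s$ a set of active states $\Gamma(s)\ni s$, with $\Gamma(s)\subseteq\Gamma(s')$ whenever $s\preceq s'$. The set $\Phi_\Gamma$ contains the deviations for which each action $[\phi x](s)$ depends only on the restriction of $x$ to $\Gamma(s)$. The *width* of $\Gamma$ is the least $k$ such that every $\Gamma(s)$ is covered by $k$ root-to-leaf paths. We call $\Gamma$ *acyclic* if the relation "$s$ reads $s'$" has no cycles other than self-loops.

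The nesting condition says that a deviation remembers what it has read. Behavioral deviations take $\Gamma(s)$ to be the active states $\bar s\preceq s$, so they have width one. Swap deviations take $\Gamma(s)$ to be all active states.

**Definition 3.** The set $\Phi^{\mathrm{ad}}_k$ contains the deviations with the following property. For each leaf $z$, the actions of $\phi x$ at the states on the path to $z$ can be computed by reading $x$ at no more than $k$ states, each chosen after seeing the previous answers.

With horizon one and two actions per state, $\Phi^{\mathrm{ad}}_k$ is the set of depth-$k$ decision tree deviations studied by Zhang et al. (2024).

## 3 Learning with Known Dependencies

We split the POHP into local problems, give each a learner that rarely changes, and stack these learners in layers. Two lemmas prepare the regret bound.

### 3.1 Chains

We use a heavy path decomposition (Sleator and Tarjan 1983). Among the nearest active descendants of an active state, choose one with the largest subtree as its *heir*. Following heirs partitions the active states into *chains*. Moving to a nearest active descendant other than the heir at least halves the subtree, so a path meets at most $1+\log_2N$ chains. Let $\Lambda=2+\log_2N$.

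An *exit* of chain $P$ is a pair $(s,a)$ where $s\in P$ and action $a$ does not lead toward an heir of $s$. Started from a state of $P$, a pure strategy *selects* the first exit at or after that state that it prescribes.

A positive distribution $p_P$ over exits defines immediate strategies on $P$. At $s$, condition $p_P$ on the exits at or after $s$. Play each exit at $s$ with its conditional probability, and otherwise play toward the heir. The exit selected from $s$ then has exactly this conditional distribution. One distribution per chain thus defines a behavioral strategy $\pi$.

Let $q_P(e)$ be the counterfactual value, at the top state of $P$, of selecting exit $e$ and following $\pi$ outside $P$. The *mass* of $P$ is $m_P=\max_xV_{\mathrm{top}(P)}(x)$, so
$$0\le q_P(e)\le m_P\le w(\mathrm{top}(P))\le1.$$
All exit values and masses can be computed from $u$ in $O(N)$ operations.

Fix a state $s$. For each chain $P$ with a state in the subtree of $s$, let $s_P$ be the first such state. Let $p_{P|s}$ be $p_P$ conditioned on the exits at or after $s_P$, and let $e_P(y)$ be the exit that pure strategy $y$ selects from $s_P$.

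**Lemma 1.** *For every pure strategy $y$, with sums over these chains,*
$$V_s(y)-V_s(\pi)=\sum_Py[s\to s_P]\Big(q_P(e_P(y))-\langle p_{P|s},q_P\rangle\Big)$$
*and $\sum_Py[s\to s_P]\,m_P\le\Lambda$.*

*Proof.* The identity is the counterfactual regret decomposition (Zinkevich et al. 2007) applied to chains. Replace $\pi$ by $y$ one chain at a time, in order of increasing depth of $s_P$. When $P$ is replaced, the path from $s$ to $s_P$ already follows $y$, and the other chains below $s_P$ still follow $\pi$. So $V_s$ changes by $y[s\to s_P]$ times the change in $V_{s_P}$.

For exits $e$ at or after $s_P$, the value at $s_P$ of selecting $e$ differs from $q_P(e)$ by a constant. That constant is the value of the branches that leave $P$ before $s_P$. This proves the identity.

At most one chain has $s_P\ne\mathrm{top}(P)$, since such a chain contains the nearest active proper ancestor of $s$. It contributes at most $1$ to the second sum. Every other term is at most $y[s\to s_P]w(s_P)$, which is $w(s)$ times the probability that a trajectory from $s$ under $y$ enters $P$. These terms sum to at most $1+\log_2N$. ∎

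### 3.2 Lazy Local Learning

Given $\beta\in(0,1]$, set
$$M=\lceil8\Lambda^2\ln N/\beta^2\rceil,\qquad\eta=\sqrt{8\ln N/M},\qquad K=M\big(1+\log_2(1+T)\big).$$
Then $\eta\Lambda\le\beta$ and $2\eta M\le K$. Only the analysis uses $K$.

A *lazy learner* for a chain receives exit values $q^t$ and masses $m^t$. It works in phases $i=0,1,\ldots$, each consisting of $M$ *batches*. A batch in phase $i$ closes as soon as its total mass reaches $2^i$. The learner plays
$$p(e)\propto\exp\big(\eta\,2^{-i-1}Q(e)\big),$$
where $Q(e)$ is the total value of $e$ over the closed batches of the current phase.

**Lemma 2.** *In at most $T$ rounds with total mass $\mu$, a lazy learner opens at most $K$ batches. For every set $F$ of exits and every $e\in F$,*
$$\sum_t\Big(q^t(e)-\langle p^t(\cdot\mid F),q^t\rangle\Big)\le\eta(M+\mu).$$

*Proof.* If the learner is in phase $i$, then $\mu\ge M(2^i-1)$. Hence $2^i\le1+\mu/M\le1+T$, which bounds the number of batches.

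Conditioning on $F$ gives exponential weights over $F$. With at most $N$ experts and at most $M$ reward vectors in $[0,1]$, exponential weights has regret at most $\ln N/\eta+\eta M/8=\eta M/4$ (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). A batch in phase $j$ has mass at most $2^{j+1}$, so that phase contributes regret at most $2^{j-1}\eta M$. The sum over $j\le i$ is at most $2^i\eta M\le\eta(M+\mu)$. ∎

### 3.3 Layered Regret Minimization

The *dependency graph* $G_\Gamma$ has a vertex for each chain. It has an edge $P'\to P$ if $P'$ meets $\Gamma(s)$ for the last state $s$ of $P$. Every vertex has a self-loop. For any directed graph $G$, let $W_D(G)$ count the walks $c_1\to\cdots\to c_D$, with repeated vertices allowed.

The algorithm keeps behavioral strategies $\pi^{t,0},\ldots,\pi^{t,D}$, called *layers*. Each layer learns to match the deviations of the layer before it. Every dependency therefore runs from one layer to the next, even if $G_\Gamma$ has cycles.

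> **Algorithm 1: Layered regret minimization.**
>
> **Input:** dependency structure $\Gamma$, integer $D\ge1$, and $\beta\in(0,1]$.
>
> Layer $0$ is any fixed behavioral strategy. Each layer $\ell\in\{1,\ldots,D\}$ has a lazy learner $(\ell,P)$ for every chain $P$. On each round $t$:
>
> 1. Draw $\ell_t$ uniformly from $\{0,\ldots,D\}$, play $\pi^{t,\ell_t}$, and observe $u^t$.
> 2. If $\ell_t<D$, give every learner $(\ell_t+1,P)$ its mass and its exit values under $\pi^{t,\ell_t+1}$.
> 3. For $\ell=2,\ldots,D$ in order, restart $(\ell,P)$ if some $(\ell-1,P')$ with $P'\to P$ has just opened a batch. A restart also counts as opening a batch.

**Theorem 1.** *In a finite perfect-recall POHP with full feedback, Algorithm 1 ensures for every $T$ that*
$$\mathbb E[\mathrm{Reg}_T(\Phi_\Gamma)]\le\Big(\frac1{D+1}+\beta\Big)T+K^DW_D(G_\Gamma)+\sqrt{2T\ln N}.$$
*Each round takes $O(D(N+E))$ arithmetic operations, where $E$ is the number of edges of $G_\Gamma$. In particular, $T_\epsilon(\Phi_\Gamma)=\tilde O(W_D(G_\Gamma))$ for fixed $D$ and fixed $\epsilon>1/(D+1)$.*

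*Proof.* Call the interval between restarts of $(\ell,P)$ an *epoch*, and let $E_\ell(P)$ count these epochs. We have $E_1(P)=1$. Learner $(\ell,P')$ opens at most $KE_\ell(P')$ batches, and its first batch triggers no restart. Therefore
$$E_{\ell+1}(P)\le1+\sum_{P'\to P}\big(KE_\ell(P')-1\big)\le K\sum_{P'\to P}E_\ell(P').$$
By induction,
$$\sum_PE_\ell(P)\le K^{\ell-1}W_\ell(G_\Gamma).\tag{1}$$

Fix $s$ and $\phi\in\Phi_\Gamma$. Define $\psi x$ to equal $\phi x$ on the subtree of $s$ when $\phi x$ plays to $s$, and to equal $x$ in all other cases. The conditions in Definition 2 give $\psi\in\Phi_\Gamma$, and
$$\rho_s(\phi,\pi)=\mathbb E_{x\sim\pi}[V_s(\psi x)]-V_s(\pi).$$

Fix $\ell<D$. Let $\nu^t_P(e)$ be the probability, for $x\sim\pi^{t,\ell}$, that $\psi x$ plays from $s$ to $s_P$ and selects exit $e$. Lemma 1, applied to layer $\ell+1$, gives
$$\mathbb E_{x\sim\pi^{t,\ell}}[V^t_s(\psi x)]-V^t_s(\pi^{t,\ell+1})=\sum_P\sum_e\nu^t_P(e)\Big(q^t_P(e)-\langle p^t_{P|s},q^t_P\rangle\Big).\tag{2}$$

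The event defining $\nu^t_P(e)$ depends only on the actions of $x$ in chains $P'\to P$. Their joint distribution changes only when one of the learners $(\ell,P')$ opens a batch, and it never changes if $\ell=0$. So $\nu^t_P$ is constant during each epoch of $(\ell+1,P)$.

That learner is trained on exactly the rounds with $\ell_t=\ell$. Suppose there are $T_\ell$ of them. Apply Lemma 2 in each epoch, with $F$ the exits at or after $s_P$. The sum of (2) over these rounds is at most
$$\eta M\sum_PE_{\ell+1}(P)+\eta\sum_{t:\ell_t=\ell}\sum_P\sum_e\nu^t_P(e)\,m^t_P\le\eta MK^\ell W_{\ell+1}(G_\Gamma)+\eta\Lambda T_\ell,$$
by (1) and the second part of Lemma 1. Self-loops make $W_\ell$ nondecreasing in $\ell$, and $K\ge2$. These bounds therefore sum over $\ell<D$ to at most $K^DW_D(G_\Gamma)+\beta T$.

On rounds with $\ell_t=D$, bound the deviation's value by $1$. With the convention $V^t_s(\pi^{t,D+1})=1$, we have shown that
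$$\sum_t\rho^t_s(\phi,\pi^{t,\ell_t})\le K^DW_D(G_\Gamma)+\beta T+\sum_tX^t_s,$$
where $X^t_s=V^t_s(\pi^{t,\ell_t+1})-V^t_s(\pi^{t,\ell_t})\in[-1,1]$.

The right side does not depend on $\phi$. Given the past and $u^t$, the mean of $X^t_s$ telescopes to at most $1/(D+1)$. By Hoeffding's lemma, the centered sum for each $s$ is sub-Gaussian with variance parameter $T$. The expected maximum of at most $N$ such sums is at most $\sqrt{2T\ln N}$, which proves the regret bound.

Each layer needs a constant number of passes over the tree and one pass over the edges. For the last claim, take $\beta=(\epsilon-1/(D+1))/2$ and use $K=O(\log^3N\log T)$ and $W_D(G_\Gamma)\le N^D$. ∎

## 4 Limits on Learning

### 4.1 A Daimon That Follows Walks

We now build a daimon that spends a round on each walk. Each round presents one of $D$ tests. A strategy that passes one test reveals enough about the current round for a deviation to pass the next. The agent cannot pass the last test, so the deviation stays one test ahead.

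**Theorem 2.** *Let $G$ be a directed graph with $|G|$ vertices, all self-loops, and maximum in-degree $\Delta$. Let $D,H,n$ be positive integers and $\delta\in(0,1)$. Set $T_0=W_D(G)\,n^{D(H-1)}$ and $A=\lceil2/\delta\rceil$, and take an integer $b\ge2\delta^{-2}\ln(DHT_0/\delta)$.*

*There is a perfect-recall POHP with horizon $H$ and at most $6|G|DbA^Hn^{H-1}$ states with the following property. For every agent and every $T\le T_0$, some fixed sequence of daimon strategies and some deviation give expected cumulative regret at least $(1/D-3\delta)T$ from the root. The deviation makes at most $b(\Delta+(H-1)n+1)$ adaptive reads, and it is constant if $D=1$.*

*If $H=1$, the active states are the triples $(j,r,c)$ with $j\in[D]$, $r\in[b]$, and $c$ a vertex. The deviation then belongs to $\Phi_\Gamma$ for the acyclic structure*
$$\Gamma(j,r,c)=\{(j,r',c):r'\le r\}\cup\{(j-1,r',c'):r'\in[b],\ c'\to c\},\tag{3}$$
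*where the second set is empty for $j=1$.*

*Proof.* **The process.** A *word* is a vertex followed by $H-1$ letters from $[n]$. A *schedule* is a concatenation of $D$ words whose vertices form a walk. We identify the $T_0$ schedules, in lexicographic order, with rounds. Each nonempty prefix $v$ of a schedule receives an independent uniform *secret* $\xi_v\in[A]^b$.

On round $t$, the daimon draws $(j,r)$ uniformly from $[D]\times[b]$. It shows this pair together with the first letter of the $j$th word of $t$, and then shows the remaining letters of that word one at a time. After each letter, the agent chooses an action in $[A]$. The action is *correct* if it equals $\xi_v(r)$, where $v$ is the prefix of $t$ ending at that letter. The final observation is the return, which is $1$ if all $H$ actions are correct and $0$ otherwise.

Each of the $|G|Db$ first observations leads to at most $(2+4A)(An)^{H-1}\le5A(An)^{H-1}$ states. This gives the size bound.

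**Naming.** For a prefix $v$ that ends within word $j$, let $s(v,r)$ be the active state reached after seeing $(j,r)$ and the letters of $v$ in that word, with all earlier actions correct for $v$. This state depends only on the secrets of proper prefixes of $v$. If $v$ ends in a vertex $c$, then $s(v,r)$ is simply $(j,r,c)$.

A pure strategy $x$ *matches* $v$ at $r$ if $x(s(v,r))=\xi_v(r)$. It *names* $v$ if it matches $v$ at more than $\delta b$ indices.

**The deviation.** After first observation $(j,r,c)$, the deviation forms a guess $\hat v$ of the first $j-1$ words of the round. It then plays the actions that would be correct if the guess were right. For $j=1$, the guess is empty. For $j\ge2$, the deviation collects candidates in two ways.

- (a) Consider the prefixes that end at the first letter of word $j-1$, where that letter is an in-neighbor of $c$. Take the lexicographically last one that $x$ names. Extend it $H-1$ times, each time to its last named one-letter extension. If every step succeeds, the result is a candidate.
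- (b) A prefix $v$ of $j-1$ words is a candidate if $vc$ is a prefix and $x$ matches $vc$ at more than $\delta b$ indices $r'\le r$.

The guess is the lexicographically last candidate. If there is none, the deviation always plays action $1$. Rule (a) uses at most $b\Delta+(H-1)bn$ reads, and rule (b) uses at most $b$. For $H=1$, all reads lie in (3).

**Its gain.** Fix round $t$ and draw $x\sim\pi^t$. Call a prefix *fresh* if it is not a prefix of an earlier round. The secret of a fresh prefix is independent of $x$ and all other secrets, so its number of matches is binomial with parameters $b$ and $1/A\le\delta/2$. By Hoeffding's inequality and a union bound, $x$ names a fresh prefix with probability at most $DHT_0e^{-b\delta^2/2}\le\delta$.

Suppose that $x$ names no fresh prefix. Every named prefix is then lexicographically at most the prefix of $t$ of the same length. Hence no candidate comes after the true first $j-1$ words, and the guess is right whenever those words are a candidate.

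Let $a_j$ and $a'_j$ be the fractions of indices $r$ for which $x$ and $\phi x$, respectively, earn return $1$ on word $j$. Each success of $x$ includes a match at the first letter of the word. Rule (b) makes the guess right once there have been more than $\delta b$ such matches. So $a'_j\ge a_j-\delta$ for every $j$.

If $a_j>\delta$, then $x$ names every prefix of $t$ that ends within word $j$. The whole schedule $t$ is fresh, so $a_D\le\delta$. Let $j^*$ be the first index with $a_{j^*}\le\delta$. Either $j^*=1$, or $a_{j^*-1}>\delta$ and rule (a) recovers the first $j^*-1$ words. In both cases $a'_{j^*}=1$. Therefore
$$\frac1D\sum_{j=1}^D(a'_j-a_j)\ge\frac1D-\delta.$$

The gain is always at least $-1$, so its expectation is at least $1/D-3\delta$ on every round. Sum over rounds, and fix secrets that attain at least the average. ∎

### 4.2 Width, Cycles, and Adaptivity

**Corollary 1.** *Fix an integer $D\ge1$ and $\epsilon$ with $1/(D+1)<\epsilon<1/D$. Assume perfect recall and full feedback.*

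*(i) Let $G$ be any directed graph with all self-loops and at least two vertices. There is a horizon-one POHP with $O(\log|G|)$ active states per vertex in which the following holds. If each state reads all states of the in-neighbors of its vertex, then $T_\epsilon=\tilde\Theta(W_D(G))$.*

*(ii) For $1\le k\le N$, the largest value of $T_\epsilon(\Phi_\Gamma)$ over POHPs with at most $N$ states and structures of width at most $k$ is*
$$\tilde\Theta\big(Nk^{D-1}\big).$$
*The same holds if only acyclic structures are allowed. The worst case is $\tilde\Theta(N)$ for behavioral deviations and $\tilde\Theta(N^D)$ for swap deviations.*

*Proof.* Let $\delta=(1/D-\epsilon)/4$, so that Theorem 2 gives $T_\epsilon>T_0$.

For (i), take $H=1$ and the least admissible $b$. The stated structure contains (3), which gives the lower bound. Its dependency graph has $(Db)^DW_D(G)$ walks with $D$ vertices, so Theorem 1 gives the upper bound.

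For the upper bound in (ii), $k$ paths meet at most $k\Lambda$ chains. Thus $W_D(G_\Gamma)\le N(k\Lambda)^{D-1}$, and Theorem 1 applies.

We choose the lower bound parameters for any $H\le\log_2N$ with $k^H\le N$, since we will use them again. Let
$$b=\lceil2\delta^{-2}\ln(DHN^D/\delta)\rceil=O(\log N),\qquad n=\Big\lfloor\frac{k}{6DbAH}\Big\rfloor.$$
Suppose $n\ge1$. Then $6Db(An)^H\le k^H\le N$, so $\kappa=\lfloor N/(6Db(An)^H)\rfloor\ge1$. Let $G$ consist of $\kappa$ disjoint complete graphs on $n$ vertices, with self-loops. The POHP of Theorem 2 has at most $N$ states, and its deviation makes at most $b(Hn+1)\le k$ reads. Moreover,
$$N^D\ \ge\ T_0=\kappa n^{DH}\ \ge\ \frac{N\,n^{(D-1)H}}{12DbA^H},\tag{4}$$
where the first inequality shows that $b$ is admissible. For $H=1$, (4) gives $T_0=\tilde\Omega(Nk^{D-1})$, and (3) is acyclic with width at most $k$.

Applying Theorem 2 with a single word and $H=1$ shows that constant deviations alone require $\tilde\Omega(N)$ rounds. Every $\Phi_\Gamma$ contains them. This covers behavioral deviations, and also the remaining case $n=0$, where $k=O(\log N)$. ∎

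Polylogarithmically many reads in known locations thus cost only $\tilde O(N)$ rounds. Adaptive reads can cost almost as much as reading everything.

**Corollary 2.** *Fix $D$ and $\epsilon$ as in Corollary 1, and fix $\alpha>0$. There is a constant $c$ such that, for all large $N$ and $k=\lceil(\ln N)^c\rceil$, some perfect-recall POHP with at most $N$ states and horizon $O(\log N/\log\log N)$ has*
$$T_\epsilon(\Phi^{\mathrm{ad}}_k)\ge N^{D-\alpha}.$$

*Proof.* Take $c>3$ and $H=\lfloor\ln N/\ln k\rfloor$ in (4). For large $N$, we have $n\ge k^{1-3/c}$, $k^H\ge N/k$, and $A^H=N^{o(1)}$. So $T_0\ge N^{1+(D-1)(1-3/c)-o(1)}$. Choose $c$ with $3(D-1)/c<\alpha$. ∎

## 5 Adaptive Dependencies with One Decision

Laziness alone does not protect the agent from adaptive reads. Even if each state changes its strategy only once, a deviation can locate the current round by binary search over the states that have already changed. With horizon one, the agent can defeat this search by hiding its updates at randomly chosen time scales.

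In this section, each active state $i$ is its own chain. It has action values $q^t_i$ and mass $m^t_i$, and $\sum_im^t_i\le1$. Let $\beta=\epsilon/9$ and $L=\lceil2\log_2N\rceil$. An *update* of a local learner is its first round, or any round on which its distribution differs from that of the previous round.

**Lemma 3.** *There is $C=O(\log^5N)$ such that, for every integer $n\ge1$, some local learner has the following properties over $T\le2^L$ rounds with total mass $\mu$. It has at most $Cn$ updates. Its regret against any sequence of action distributions with at most $n$ switches is at most $2\beta\mu+Cn$.*

*Proof.* Run a lazy learner. Restart it whenever the mass of the current epoch reaches $1$ plus $\beta/n$ times the mass of all earlier epochs. The cumulative mass grows by a factor of at least $1+\beta/n$ per epoch, so there are $O(n\log N)$ epochs. Each has at most $K=O(\log^4N)$ updates.

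Each epoch has mass at most $2+\beta\mu/n$, so the epochs that contain a switch contribute regret at most $2n+\beta\mu$. By Lemma 2, the other epochs contribute at most $\beta\mu$ in total, plus $\eta M$ each. ∎

**Theorem 3.** *Fix $\epsilon,\alpha\in(0,1)$ and let $1\le k\le\exp((\ln N)^{1-\alpha})$. In every horizon-one, perfect-recall POHP with at most $N$ states and full feedback,*
$$T_\epsilon(\Phi^{\mathrm{ad}}_k)\le N^{1+o(1)}.$$
*The agent plays mixed strategies that can be maintained and sampled in $N^{1+o(1)}$ operations per round.*

*Proof.* Regret from a state $s$ equals regret from the root for the deviation that is restricted to the subtree of $s$ and is the identity elsewhere. That deviation is still in $\Phi^{\mathrm{ad}}_k$, so we consider only the root and write $V$ for its value.

Assume first that $T\le2^L$. Index the rounds in order by $L$-bit strings, and give unused indices zero mass. Let $d(t',t)$ be the first position at which $t'$ and $t$ differ, with $d(t,t)=L+1$. The *block* $B_d(t)$ consists of the rounds that share the first $d$ bits of $t$.

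**Masks.** Let $\lambda=\beta/(2\lceil\log_2L\rceil+2)$. Form a random set $Z\subseteq[L]$ by including each interval $[c2^a,(c+2)2^a)\cap[L]$ independently with probability $\lambda$. Here $a$ and $c$ range over the integers with $0\le a\le\lceil\log_2L\rceil$ and $0\le c2^a\le L$. Each position lies in $Z$ with probability at most $\beta$.

Let $J=\lceil(2/\lambda)\ln(1/\beta)\rceil=O(\log\log N)$. We claim that, for any $J$ disjoint nonempty intervals in $[L]$, the set $Z$ contains one of them with probability at least $1-\beta$.

To see this, note that an interval with length in $(2^{a-1},2^a]$ and first element in $[c2^a,(c+1)2^a)$ lies inside the interval indexed by $(a,c)$. At most two disjoint intervals receive the same index. The failure probability is therefore at most $(1-\lambda)^{J/2}\le\beta$.

**The agent.** Let $D=\lceil1/\beta\rceil$ and define
$$n_1=1,\qquad R_\ell=\lceil kCn_\ell(L+1)/\beta\rceil,\qquad n_{\ell+1}=2LR_\ell^{2J}.$$
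For $\ell\le D+1$, layer $\pi^{t,\ell}$ runs the learner of Lemma 3 with parameter $n_\ell$ at every state, training on every round.

At each state, the *masked* strategy $\pi^{t,\ell,Z}$ uses the distribution from the latest update $t'\le t$ of layer $\ell$ with $d(t',t)\notin Z$. It plays uniformly if there is no such update. The agent's strategy is the mixture of $\pi^{t,\ell,Z}$ over $Z$ and uniform $\ell\in[D]$.

For the rest of the proof, fix the sequence $u^1,\ldots,u^T$, which determines all the layers. The latest update at each state is hidden with probability at most $\beta$, so
$$\mathbb E_Z\big[V^t(\pi^{t,\ell,Z})\big]\ge V^t(\pi^{t,\ell})-\beta.\tag{5}$$

Fix $\phi\in\Phi^{\mathrm{ad}}_k$, a layer $\ell\le D$, and a state $i$. Write $R=R_\ell$. Let $\mu(B)=\sum_{t\in B}m^t_i$, and let $\mu$ be the total mass of $i$. We will show that
$$\sum_t\mathbb E_Z\,\mathbb E_{x\sim\pi^{t,\ell,Z}}\big[q^t_i([\phi x](i))\big]\le\sum_t\langle\pi^{t,\ell+1}(i),q^t_i\rangle+5\beta\mu+Cn_{\ell+1}.\tag{6}$$
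The left side is at most $\mu$, so we may assume $\mu>R^{2J}$.

**Most of the mass is covered.** For $0\le r\le2J$, let $d_r(t)$ be the largest $d$ with $\mu(B_d(t))\ge\mu R^{-r}$. A single round has mass at most $1$, so $d_r(t)<L$. The *windows* of $t$ are the nonempty intervals
$$I_r(t)=\{d_{2r}(t)+1,\ldots,d_{2r+1}(t)+1\},\qquad0\le r<J.$$

These are disjoint unless $d_{2r+1}(t)=d_{2r+2}(t)$ for some $r$. In that case, $\mu(B_{d+1}(t))<\mu(B_d(t))/R$ for some $d$. At most one half of any block is this light, so such rounds have total mass at most $L\mu/R\le\beta\mu$.

Call $t$ *covered* if one of its windows lies in $Z$. By the claim about masks, the expected mass of uncovered rounds is at most $2\beta\mu$.

**Covered rounds reveal little.** Fix $Z$. For covered $t$, take the first $r$ with $I_r(t)\subseteq Z$, and set
$$B(t)=B_{d_{2r}(t)}(t),\qquad B'(t)=B_{d_{2r+1}(t)+1}(t).$$
Then $\mu(B'(t))<\mu(B(t))/R$. Every update in $B(t)\setminus B'(t)$ is hidden on round $t$, because it first differs from $t$ at a position in $I_r(t)$.

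For a block $B$, let $\bar\pi_B$ be the masked strategy obtained by ignoring all updates from the start of $B$ onward. It is the same for every $t\in B$, since $d(t',t)$ is constant over $t\in B$ when $t'\notin B$. On a covered round, $\pi^{t,\ell,Z}$ agrees with $\bar\pi_{B(t)}$ at every state that has no update in $B'(t)$.

Draw $\bar x_B\sim\bar\pi_B$ for each block. Both strategies are behavioral, so we can draw $x^t\sim\pi^{t,\ell,Z}$ to agree with $\bar x_{B(t)}$ at all of those states.

Computing $[\phi\bar x_B](i)$ reads at most $k$ states, which have at most $kCn_\ell$ updates in total. If $B(t)=B$ and $B'(t)$ contains none of these updates, then the computation on $x^t$ makes the same reads and gives the same answer.

Consider one such update $t'$. The blocks containing $t'$ are nested. So the rounds with $B(t)=B$ and $t'\in B'(t)$ all lie in a single block of mass less than $\mu(B)/R$. The masses of all blocks sum to $(L+1)\mu$. Hence the covered rounds with $[\phi x^t](i)\ne[\phi\bar x_{B(t)}](i)$ have total mass at most
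$$kCn_\ell(L+1)\mu/R\le\beta\mu.$$

**The next layer tracks what remains.** Let $y^t$ be the distribution of $[\phi\bar x_{B(t)}](i)$ on covered rounds, and the uniform distribution otherwise. The blocks $B_{d_{2J}(t)+1}(t)$ partition the rounds. Within each of them, the windows and $B(t)$ are constant, so $y^t$ is constant.

Each block of this partition is half of a block with mass at least $\mu R^{-2J}$. There are therefore at most $2LR^{2J}=n_{\ell+1}$ of them. By Lemma 3, layer $\ell+1$ has regret at most $2\beta\mu+Cn_{\ell+1}$ against $(y^t)$. Adding $\beta\mu$ for the disagreements and $2\beta\mu$ for the uncovered rounds proves (6).

**Summing.** Sum (6) over $i$, use (5), and average over $\ell\in[D]$. The values of successive layers telescope, giving
$$\mathrm{Reg}_T(\Phi^{\mathrm{ad}}_k)\le T/D+6\beta T+NCn_{D+1}\le7\beta T+NCn_{D+1}.$$
The recursion gives $\ln n_{\ell+1}=O(J)\cdot(\ln n_\ell+\ln(k\log N))$. Since $D$ is fixed,
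$$\ln n_{D+1}=O\big((\log\log N)^D\ln(k\log N)\big)=o(\log N).$$

Thus $T_1=NCn_{D+1}/\beta=N^{1+o(1)}$, and $T_1\le2^L$ for large $N$. Restart the agent every $2^L$ rounds. For every $T\ge T_1$, its regret is then at most $7\beta T+\lceil T/2^L\rceil\beta T_1\le9\beta T=\epsilon T$. Each state stores $N^{o(1)}$ updates, which gives the running time. ∎

Constant deviations already require $\tilde\Omega(N)$ rounds, so the exponent in Theorem 3 is optimal. A Boolean function of degree $d$ has a decision tree of depth $O(d^3)$ (Midrijānis 2004). With horizon one and two actions per state, Theorem 3 therefore covers all polynomial deviations of polylogarithmic degree. At fixed accuracy, it replaces both the $N^{O(d^3)}$ rounds of Zhang et al. (2024) and the $N^{\tilde O(1/\epsilon)}$ rounds of swap regret minimization with $N^{1+o(1)}$ rounds.

## 6 Conclusion

At fixed accuracy, circular dependencies do not increase the worst-case cost of observable sequential rationality beyond polylogarithmic factors. When the dependencies are known, their width determines that cost. When deviations choose their reads adaptively, the horizon matters as well.

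Several cases remain open. Our hidden factors grow at least exponentially with $1/\epsilon$, so we do not obtain the dynamics polynomial in both $N$ and $1/\epsilon$ that Zhang and Sandholm (2024) ask for. When $1/\epsilon$ is an integer, our bounds leave a gap of a factor of $k$. The walk count is tight for an expansion of every graph, but a particular POHP may be easier than its graph suggests. For adaptive reads, (4) gives a lower bound at intermediate horizons, and we do not know whether Theorem 3 extends even to horizon two.

All of our algorithms use full feedback. Their local clocks measure how much value passes through each part of the POHP, and an agent that sees only its own trajectories would have to estimate this quantity. We do not know whether the same exponents survive that estimation.
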